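# Approximation Algorithms and Hardness for Balanced Mapping onto Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to map a graph of n processes onto a network of k identical processors so that the total communication load is small. For hierarchical networks of height h, the O(log n)-approximation of Räcke and Stotz overloads processors by a factor of (1+ε)h. We ask how much overload is needed on other symmetric networks, and on hierarchies whose link costs change gradually.

Our first result is a randomized O(log n)-approximation with overload 4/3+ε, for every fixed ε > 0 and polynomially bounded weights. It applies to every connected vertex-transitive network with unit-length links and to all meshes. It also applies to regular hierarchies of any height whose link costs grow per level by at most a fixed factor smaller than the branching factor.

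Our second result is that 4/3 is optimal for rings, for tori and meshes of fixed dimension, and for every efficiently constructible vertex-transitive family of diameter k^{Ω(1)}. There, any smaller overload forces a cost ratio of 2^{Ω(√log n)}, even for forests, unless NP has randomized quasi-polynomial algorithms.

**Keywords and phrases** graph mapping, graph partitioning, spreading metrics, hardness of approximation

## 1 Introduction

A parallel application can be described by a graph G whose vertices are weighted processes and whose edges are communication demands. To run it, one assigns the processes to the processors of a network. All processors should receive about the same weight. The *total communication load*, the sum of all demands multiplied by the distances they travel, should be small.

Perfect balance admits no finite approximation ratio unless P = NP [1]. One therefore looks for (α, β)-approximations, which may overload a processor by a factor β and pay α times the cost of the best perfectly balanced mapping.

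If all processors are at the same distance from each other, this is Min-Sum k-Partitioning. Even et al. [4] gave an (O(log n), 2)-approximation for it, and Krauthgamer et al. [15] lowered the cost ratio to $O(\sqrt{\log n\log k})$. Feldmann and Foschini [9], improving on [1], obtained (O(log n), 1+ε). Their algorithm can be used on any network by ignoring the topology, but it then loses the ratio between the largest and the smallest distance.

Hajiaghayi et al. [12] considered processors at the leaves of a regular tree of height h, with an arbitrary link cost on each level. For this Hierarchical Graph Partitioning problem they achieved (O(log n), (1+ε)(h+1)) when h is constant. Räcke and Stotz [18] achieved (O(log n), (1+ε)h) for all h, and gave evidence that the overload has to grow with h.

For other topologies, the guarantees we know of mostly concern one process per processor, which is a quadratic assignment problem [13]. The path admits ratio $O(\sqrt{\log n}\log\log n)$ [3, 7]. Grids of fixed dimension admit O(log n) by [5, 6]; see Rotter and Vygen [19] for the status of that problem. Andrews et al. [2] study capacities in metric labeling, where assignments carry costs of their own. For heuristics on grids and tori see [10].

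Räcke and Stotz motivate regular trees by the symmetry of parallel machines. Rings, tori, hypercubes and wrapped butterflies are symmetric too, but they are not trees. Approximating them by trees distorts the distances and brings back an overload that depends on the height. This raises the question of how much overload a symmetric network really requires.

### 1.1 Our Contribution

We first show that a small constant suffices, whatever the degree, dimension or diameter. As in [18], vertex weights are polynomially bounded. Our algorithms are randomized: the balance guarantee always holds, and the cost guarantee holds in expectation.

▶ **Theorem 1.** *For every fixed ε > 0 there is an (O(log n), 4/3+ε)-approximation algorithm for mapping onto connected vertex-transitive graphs and onto meshes, where every node is a processor and links have unit length. The hidden constant depends only on ε.*

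For n = k processes of equal weight, an overload below 2 forces a bijection. Theorem 1 therefore extends the O(log n) ratio for quadratic assignment from grids to all vertex-transitive graphs. For the complete graph and the path, the special results above remain stronger.

The same algorithm removes the factor h from [18] when the link costs μ₁, …, μ_h, listed from the root down, have no large jumps. This includes uniform link costs.

▶ **Theorem 2.** *Fix ε > 0, an integer b ≥ 2 and 0 < γ < b. Hierarchical Graph Partitioning has an (O(log n), 4/3+ε)-approximation algorithm on hierarchies of arbitrary height in which every inner node has at least b children and $0<\mu_\ell\le\gamma\mu_{\ell+1}$ for all ℓ < h.*

In view of [9], one might expect that 4/3 can be replaced by 1. We show that it cannot on *wide* families of networks, defined in Section 3. They include:

- rings, and tori and meshes of fixed dimension;
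- all efficiently constructible vertex-transitive families of diameter $k^{\Omega(1)}$;
- binary hierarchies with $\mu_\ell=\gamma^{h-\ell}$ for a fixed rational 1 < γ < 2.

▶ **Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{O(\log^2 n)})$. For every wide family there is a ξ > 0 such that mapping onto its members has no $(2^{\xi\sqrt{\log n}},\beta)$-approximation algorithm for any β < 4/3. This holds even if G is a forest with unit vertex weights.*

Under this assumption, 4/3 is thus the exact balance threshold for polylogarithmic approximation on each of the listed families.

The algorithm starts from known tools. It uses the spreading metrics of [4, 5] in the multi-level form of [18], the tree embeddings of [6], and dynamic programming on the trees of [17] as in [9]. Its treatment of large items uses a dual feasible function [8] and resembles Graham's 4/3 bound [11].

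We add two ingredients. The first is an analogue of a space-filling curve [16] for every vertex-transitive graph. The second is a random folding of a sequence that evens out two measures at once and stretches each adjacent pair by only a constant in expectation. Its analysis borrows the Calderón–Zygmund stopping rule and the Hardy–Littlewood maximal inequality (see [20]).

### 1.2 Basic Notation

A *network* is a set P of k ≥ 2 processors with an explicitly given metric dist. The graph G = (V, E) has n vertices, nonnegative edge costs c and positive, polynomially bounded integer vertex weights w. We write w(S) for the weight of a set S and c(S) for the cost of the edges leaving it. Logarithms are binary.

A mapping φ: V → P has cost $\sum_{uv\in E}c(uv)\operatorname{dist}(\varphi(u),\varphi(v))$. It is *β-balanced* if no processor receives weight more than β·w(V)/k. We assume that a 1-balanced mapping exists, and OPT is the least cost of one. An *(α, β)-approximation algorithm* runs in polynomial time and returns a β-balanced mapping of expected cost at most α·OPT.

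In Hierarchical Graph Partitioning, P is the set of leaves of a tree in which all nodes on a level have equally many children. The root is on level 0. Two leaves whose ancestors first differ on level ℓ have distance $2\sum_{j\ge\ell}\mu_j$. A β-balanced mapping induces a β-balanced hierarchical partition in the sense of [18] with the same cost, and for β = 1 the converse holds too.

For 1 ≤ x < k, consider the distance from a processor to its x-th nearest other processor. Let ρ(x) be the minimum and $\bar\rho(x)$ the maximum of this distance over all processors. Then

$$|\{q\in P:\operatorname{dist}(p,q)<\rho(x)\}|\le x\qquad\text{for every }p\in P.\tag{1}$$

For a cyclic order $p_0,\dots,p_{k-1}$ of P, let $\Delta(x)=\frac1k\sum_i\operatorname{dist}(p_i,p_{i+x})$, with indices taken modulo k. The order is a *λ-tour* if Δ(x) ≤ λρ(x) for 1 ≤ x < k. By the triangle inequality, a λ-tour satisfies

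$$\Delta(x)\le\lceil x/s\rceil\,\lambda\rho(s)\qquad\text{for all integers }x\ge0\text{ and }1\le s<k.\tag{2}$$

## 2 Mapping with Overload 4/3 + ε

In this section we scale the weights so that w(V) = k. We first construct tours. We then cut G into jobs and arrange them on a line so that communicating jobs are close. Next we fold this line until the weight and the number of big jobs are both evenly spread. Finally we wrap it around the tour.

### 2.1 Finding Tours

The *asymmetry* of a network is $\sigma=\max_x\bar\rho(x)/\rho(x)$. Vertex-transitive graphs have σ = 1.

Meshes have σ ≤ 2. Indeed, in a path the x-th nearest node is always at a distance between x/2 and x. So for any nodes p, q of a path there is a bijection f with dist(q, f(v)) ≤ 2 dist(p, v) for all v. The product of such bijections has the same property in a mesh.

▶ **Lemma 4.** *In a connected graph with unit-length links whose nodes are all processors, a 160σ-tour can be found in polynomial time.*

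**Proof.** We build nested trees $T_i$ such that every node is within distance $2^i$ of $T_i$. If $2^i$ is at least the diameter, $T_i$ is a fixed single node.

Given $T_{i+1}$, choose a maximal set $X_i$ of nodes at distance more than $2^i$ from each other and from $T_{i+1}$. Grow a breadth-first forest from $T_{i+1}$, and obtain $T_i$ by adding the forest paths from $X_i$ to $T_{i+1}$. These are shortest paths with lengths in $(2^i,2^{i+1}]$. The maximality of $X_i$ preserves the invariant.

The tree $T=T_{-1}$ is spanning, and it joins every node to $T_i$ by fewer than $2^{i+1}$ edges. Our tour is a depth-first preorder of T.

Fix x and choose i with $4\bar\rho(x)\le2^i<8\bar\rho(x)$. We first bound the size of $T_i$. For j ≥ i and $v\in X_j$, mark the nodes on the path of v whose distance from v is a multiple of $2^i$ and at most $2^{j-2}$. This path receives at least $2^{j-i-2}$ marks, so it has at most $8\cdot2^i$ edges per mark.

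Any two marks are more than $2^{i-1}$ apart:

- On the same path, they are at least $2^i$ apart.
- On the paths of two nodes of $X_j$, they are more than $2^j-2\cdot2^{j-2}$ apart.
- If they belong to $X_j$ and $X_{j'}$ with j′ < j, the first lies in $T_{j'+1}$. So they are more than $2^{j'}-2^{j'-2}$ apart.

The balls of radius $2^{i-2}\ge\bar\rho(x)$ around the marks are therefore disjoint, and each has more than x nodes. Hence $T_i$ has at most $8\cdot2^ik/x$ edges.

The path in T from $p_t$ to $p_{t+x}$ has at most $4\cdot2^i$ edges outside $T_i$. The nodes below any tree edge form an interval of the preorder, so that edge lies on this path for at most 2x values of t. It follows that

$$\Delta(x)\le4\cdot2^i+\frac{2x}{k}\cdot\frac{8\cdot2^ik}{x}=20\cdot2^i\le160\,\sigma\rho(x).\qquad◀$$

▶ **Lemma 5.** *In a hierarchy as in Theorem 2, the left-to-right order of the leaves is a λ-tour for λ = 1 + γ/(1 − γ/b).*

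**Proof.** Let $n_j$ be the number of leaves below a node on level j. Let $n_\ell\le x<n_{\ell-1}$, so that $\rho(x)=2\sum_{j\ge\ell}\mu_j$. For j < ℓ, the fraction of indices t for which $p_t$ and $p_{t+x}$ have different ancestors on level j is at most $x/n_j\le b^{-(\ell-1-j)}$. Since $\mu_j\le\gamma^{\ell-j}\mu_\ell$, we get

$$\Delta(x)\le\rho(x)+2\gamma\mu_\ell\sum_{i\ge0}(\gamma/b)^i\le\lambda\rho(x).\qquad◀$$

### 2.2 Ordering the Workload

Call a set D of weight at most 1 *small* if w(D) ≤ 1/3, *medium* if 1/3 < w(D) < 2/3, and *large* otherwise. Let y(D) be 0, 1/2 or 1, respectively. If D is partitioned into sets $D_i$, then

$$\textstyle\sum_i y(D_i)\le y(D).\tag{3}$$

This holds because a large part leaves room only for small ones, at most two parts are medium, and two medium parts make D large.

We use two published results. Both constructions take polynomial time.

- **Cut trees [17].** There is a distribution over polynomially many edge-weighted trees T with leaf set V with the following property. Let $c_T(S)$ be the least cost of separating S from V∖S in T. For every S ⊆ V, we have $c(S)\le c_T(S)$ for all T, and $\mathbb E[c_T(S)]\le O(\log n)\,c(S)$.
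- **Random clusterings [6].** For a pseudometric d on V, one can sample a laminar family that contains V and all singletons and has the following property. For all u, v, the smallest member containing u and v has expected diameter at most O(log n)·d(u, v).

▶ **Lemma 6.** *One can find in polynomial time a partition 𝒟 of V into sets of weight at most 1 such that $\sum_{D\in\mathcal D}y(D)\le k$ and $\rho(1)\sum_{D\in\mathcal D}c(D)\le O(\log n)\cdot\mathrm{OPT}$.*

**Proof.** In each cut tree T, find a cheapest edge set F such that the components of T − F have weight at most 1 and their y-values sum to at most k. Inner nodes have weight 0.

A bottom-up dynamic program does this, adding the children of a node one at a time. Its state is the weight of the component that contains the current node, together with the sum of y over the finished components. Both take polynomially many values.

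Take the cheapest F over all trees, and let 𝒟 consist of the nonempty leaf sets of its components. Then $\sum_Dc(D)\le\sum_Dc_T(D)$, which is at most twice the cost of F.

Let $V_1,\dots,V_k$ be the parts of an optimal mapping. In any T, the union of the minimum cuts for $V_1,\dots,V_k$ is feasible by (3). Its expected cost is at most $O(\log n)\sum_ic(V_i)\le O(\log n)\cdot\mathrm{OPT}/\rho(1)$. ◀

To account for larger distances, we minimize $\sum_{uv\in E}c(uv)d(u,v)$ over all pseudometrics d on V that satisfy

$$\sum_{u\in V}w(u)\max\{0,\rho(x)-d(u,v)\}\le x\rho(x)\qquad\text{for all }v\in V,\ 1\le x<k.\tag{4}$$

With one auxiliary variable per maximum, this is a linear program of polynomial size. By (1), the distances in an optimal mapping are feasible, so its value is at most OPT. Restricting the sum in (4) to a set S that contains v gives

$$w(S)\ge2x\quad\Longrightarrow\quad\operatorname{diam}_d(S)\ge\rho(x)/2.\tag{5}$$

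A *job* is a set of vertices that will be mapped to a single processor. A job that is not small is called *big*. In an ordered partition of V into jobs, the *start* of a job is the total weight of the jobs before it.

▶ **Lemma 7.** *One can sample in polynomial time an ordered partition of V into jobs, and an integer $1\le s_e<k$ for every edge e between different jobs, such that:*

1. *there are at most k big jobs, and each has weight less than 4/3;*
2. *the starts of the two jobs joined by e differ by at most $5s_e$;*
3. *$\mathbb E\big[\sum_ec(e)\rho(s_e)\big]\le O(\log n)\cdot\mathrm{OPT}$.*

**Proof.** Sample a laminar family for an optimal solution d of (4). Its maximal members of weight less than 2 partition V. Their nonempty intersections with the sets of 𝒟 are called *items*. By (3), the y-values of the items sum to at most k. The *clusters* are these maximal members and all members of weight at least 2. Every cluster is a union of items.

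For an edge e between different items, let $S_e$ be the smallest cluster that contains both ends. Put $s_e=\max\{1,\lfloor w(S_e)/2\rfloor\}$, so that $w(S_e)\le4s_e$. If $w(S_e)<2$, then $s_e=1$ and e is cut by 𝒟. Otherwise $S_e$ is the smallest member of the laminar family that contains both ends, and $\rho(s_e)\le2\operatorname{diam}_d(S_e)$ by (5). Property 3 now follows from Lemma 6 and the guarantee of the random clustering.

We order the items bottom-up, keeping every cluster contiguous. We maintain that the medium items of each sequence are grouped into adjacent pairs, except possibly one, which comes last.

The sequences inside a cluster are merged two at a time. If both have an unpaired medium item, we append the reverse of the second to the first and pair these two items, which are now adjacent. Otherwise we concatenate them so that an unpaired medium item, if there is one, comes last.

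In the final order, each pair becomes a job, and so does each remaining item. All big jobs, except possibly one, contain items of total y-value 1. The exception has y-value 1/2. As k is an integer, Property 1 follows.

The start of an item exceeds the start of its job by less than 2/3. So the starts of the jobs joined by e differ by at most $w(S_e)+2/3\le5s_e$. ◀

### 2.3 Folding the Line

The order from Lemma 7 may have long stretches with more than one big job per unit of weight, and other stretches with none. We repair this by laying different stretches on top of each other.

▶ **Lemma 8.** *Let N and M ≥ 2 be powers of two, and let cells 1, …, N carry vectors $z_1,\dots,z_N\in[0,1]^2$. One can sample in polynomial time a permutation π, which moves cell i to position π(i), and a partition of the reordered cells into intervals, called blocks, with the following properties. Here B(i) is the block of cell i, π(0) = 0 and π(N+1) = N+1.*

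- *(a) Every block has at least min{M, N} cells. In each coordinate, its average differs from the overall average by at most $80M^{-1/4}$.*
- *(b) $\mathbb E\,|\pi(i+1)-\pi(i)|\le4M$ for 0 ≤ i ≤ N.*
- *(c) $\mathbb E\,|B(i)|\le4M$ for 1 ≤ i ≤ N.*

The construction is Algorithm 1. An interval of columns is *dyadic* if it arises from the set of all columns by repeated halving.

---

**Algorithm 1** fold(z₁, …, z_N; M)

1. If N ≤ M, return the given order as a single block.
2. Let m = N/M and choose u ∈ {1, …, m} uniformly. Write the cells into M rows of length m. Row 0 holds the first u cells followed by the last m − u cells. Row j ≥ 1 holds the cells u+(j−1)m+1, …, u+jm.
3. Rotate each row j ≥ 1 cyclically by an independent uniform amount. Reorder the cells column by column.
4. Let $z_{j,x}$ be the vector in row j and column x, and let $\bar z_j$ be the average of row j. Put
$$Z(x)=\frac1M\sum_{j\ge1}(z_{j,x}-\bar z_j),\qquad F(x)=Z_1(x)^4+Z_2(x)^4.$$
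Call a dyadic interval of columns *hot* if the average of F on it exceeds $\theta=2^{13}/M$.
5. Make every column that lies in no hot interval a block. On the cells of each maximal hot interval, recurse with parameter 2M.

---

**Proof.** The recursion has depth at most log N, and the calls at each depth are disjoint, so the running time is polynomial. We use induction on N/M. The case N ≤ M is immediate.

*Property (a).* The bound on the block size follows by induction. In each coordinate, the average of column x minus the overall average is within 1/M of Z(x).

Let I be a column in no hot interval, or a maximal hot interval. If I consists of all columns, its average is the overall average. Otherwise the average of F on I is at most 2θ. For a maximal hot interval, this holds because F ≥ 0 and its parent is not hot. By Jensen's inequality, the average of z on I then deviates from the overall average by at most

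$$(2\theta)^{1/4}+1/M\le12.4\,M^{-1/4}.$$

The recursion adds at most $80(2M)^{-1/4}\le67.3\,M^{-1/4}$. This proves (a).

*Hot intervals are rare.* We claim that a fixed cell lands in a hot interval with probability at most 1/(32M).

Condition on u and on the rotation of the row of this cell. This fixes its column x. Define Z′ and F′ like Z and F, but without the term of this row, if it has one. Then

$$F\le8F'+16/M^4\le8F'+\theta/2.$$

In any column, each coordinate of Z′ is a sum of at most M independent centered variables of absolute value at most 1/M. Its fourth moment is therefore at most 3/M², and so $\mathbb E[F']\le6/M^2$.

Let Y be the union of all cyclic intervals of columns on which the average of F′ exceeds θ/16. If x lies in a hot interval, then x ∈ Y. A minimal cover of Y by such intervals covers no column more than twice, so $|Y|\le(32/\theta)\sum_{x'}F'(x')$. The distribution of F′ is invariant under cyclic shifts. Hence

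$$\Pr[x\in Y]=\frac{\mathbb E|Y|}{m}\le\frac{192}{\theta M^2}\le\frac1{32M}.$$

*Property (c).* By the claim and induction, $\mathbb E|B(i)|\le M+8M/(32M)\le4M$.

*Property (b).* Call i ≥ 1 *broken* if i ≡ u (mod m), or if cell i lies in a row j ≥ 1 and is rotated into the last column. This has probability at most 2/m, and then $|\pi(i+1)-\pi(i)|\le N$. So this case contributes at most 2M.

Otherwise i and i+1 are at most M positions apart after Step 3. For 1 ≤ i < N they are neighbors in a row. For i = 0, cell 1 is in the first column, and for i = N, cell N is in the last column. All positions between them belong to the columns of these at most two cells.

If neither column lies in a hot interval, Step 5 does not change the distance. The remaining case has probability at most 1/(16M). There we use that Step 5 moves any two consecutive positions to expected distance at most 16M. Inside a maximal hot interval, induction gives the bound 8M. At a boundary, we add the bounds for the first or last pair of the at most two intervals that meet there. Altogether,

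$$\mathbb E\,|\pi(i+1)-\pi(i)|\le2M+M+\frac1{16M}\cdot M\cdot16M=4M.\qquad◀$$

### 2.4 Assigning Jobs to Processors

▶ **Theorem 9.** *For 0 < ε < 1, there is an $(O(\lambda\varepsilon^{-4}\log n),\,4/3+\varepsilon)$-approximation algorithm for mapping onto any network that is given together with a λ-tour.*

**Proof.** Sample jobs by Lemma 7. Let N be the power of two with κ := k/N ∈ [1, 2). Cut [0, k) into N cells of length κ, and put each job into the cell that contains its start. Cell i then has weight $w_i\le4$ and contains $g_i\le6$ big jobs. Put

$$\hat g_i=g_i+\frac1N\Big(k-\sum_jg_j\Big).$$

Then $g_i\le\hat g_i\le8$, and both $\hat g$ and w have average κ. Apply Lemma 8 to $z_i=(\hat g_i,w_i)/8$, with $M=\Theta(\varepsilon^{-4})$ sufficiently large.

We distribute *slots* 0, …, k−1 among the blocks. If the blocks before B have total $\hat g$-value Γ, then B receives the slots from ⌊Γ⌋ to $\lfloor\Gamma+\hat g(B)\rfloor-1$. These are at least $\lfloor\hat g(B)\rfloor\ge g(B)$ slots, so we can give every big job of B its own slot. We then add the small jobs of B one at a time, each to a least loaded slot of B. Finally we choose t ∈ {0, …, k−1} uniformly and map slot x to processor $p_{x+t}$.

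*Balance.* If N ≤ M, there is one block, with weight k and k slots. Otherwise let $\eta=640M^{-1/4}$. By (a), a block B has weight at most (κ+η)|B| and at least (κ − η − 1/M)|B| slots. In both cases the average load of its slots is at most 1+ε. So a slot that receives a small job ends with load at most 4/3+ε. Any other slot holds at most one big job and has load less than 4/3.

*Cost.* Condition on the outcome of Lemma 7. Let e join different jobs, lying in cells i and i′. Then $|i-i'|\le6s_e$.

Let $\Gamma_i$ be the total $\hat g$-value of the cells that precede cell i in the new order. Every slot of B(i) is within 8|B(i)|+1 of $\Gamma_i$. Hence the difference $X_e$ between the slots of the two jobs satisfies

$$X_e\le8|\pi(i)-\pi(i')|+8|B(i)|+8|B(i')|+2.$$

By (b) and (c), $\mathbb E[X_e]=O(Ms_e)$. By (2), the expected distance between the ends of e is

$$\mathbb E[\Delta(X_e)]\le(1+\mathbb E[X_e]/s_e)\,\lambda\rho(s_e)=O(\lambda M)\,\rho(s_e).$$

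Property 3 of Lemma 7 completes the proof. ◀

Theorem 1 follows from Theorem 9 and Lemma 4. Theorem 2 follows from Theorem 9 and Lemma 5.

## 3 Hardness below 4/3

A family of networks is *wide* if there are constants λ ≥ 1 and 0 < δ ≤ 1 with the following property. Given k₀, one can construct in time polynomial in k₀ a member with k ≥ k₀ processors that has a λ-tour and satisfies

$$\frac1{k^2}\sum_{p,q\in P}\operatorname{dist}(p,q)\ge k^\delta\rho(1).$$

The families listed in Section 1.1 are wide, where "efficiently constructible" refers to this time bound. Lemmas 4 and 5 provide the tours. In these networks, the average distance is at least a constant fraction of the diameter.

The reduction uses vertices of weights 1, 2 and 3 and processors of capacity 3. An overload below 4/3 forces each vertex of weight 2 to share a processor with one of weight 1. We organize these vertices into *keys* of many types, so that a cheap mapping must mostly pair vertices of equal type. If the given instance has no solution, this pairing pulls many large stars to the same place, where they do not fit.

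### 3.1 The Construction

We first find scales at which the distances of the network grow polynomially. Let a = δ/2. A power of two L ≤ k/8 is *steep* if $\rho(TL)\ge T^a\rho(L)$ for every power of two T ≥ 1 with TL ≤ k/8.

▶ **Lemma 10.** *The networks in the definition of a wide family satisfy ρ(2x) ≤ 8λρ(x) for x ≤ k/8, and they have Ω(log k) steep numbers.*

**Proof.** By (2), some processor has average distance at most 4λρ(x) to its 4x successors on the tour. At least 2x of them are within distance 8λρ(x). This proves the first claim.

Let $2^{t^*}$ be the largest power of two that is at most k/8, and let $f(t)=\log\rho(2^t)-at$ for $0\le t\le t^*$. By (2), the average distance is at most $16\lambda\rho(2^{t^*})$. Hence $f(t^*)-f(0)\ge a\log k-O(1)$.

For any $v\in[f(0),f(t^*))$, take the last t with f(t) ≤ v. Then $2^t$ is steep, and f(t) > v − log(8λ) by the first claim. So Ω(log k) different values of t arise. ◀

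We reduce from Exact Cover, which is NP-complete [14]. Let 𝒮 be a family of nonempty subsets of U, and let each u ∈ U lie in deg(u) ≥ 1 sets. We may assume that $s=\sum_{S\in\mathcal S}|S|$ exceeds any fixed constant. Let K and T be the smallest powers of two with $K^a\ge s^2$ and $T^a\ge K^7$. Put

$$Q=TK^3,\qquad J=2\log K,\qquad Z=Q^{J+1},\qquad L_0=1.$$

By Lemma 10 we can construct a network with log k = O(J log Q) = O(log² s) and steep numbers $L_1,\dots,L_{J+2}$ such that $L_i\ge Q^3L_{i-1}$ and $Q^3L_{J+2}\le k/8$. Let $R_i$ be $\rho(L_i)$ rounded up to an integer power of two.

**Keys.** An *A-mark* is a vertex of weight 2, and a *B-mark* is a vertex of weight 1. All other vertices have weight 3. An *A-key* is a sequence of Z A-marks, and a *B-key* is a sequence of Z B-marks. Every key has a type $(j,u)\in\mathbb Z_K\times U$. There are at most K² types, and we encode them by distinct words $\tau\in\{0,1\}^J$.

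**Bundles.** For each $j\in\mathbb Z_K$ we create the following sets of keys, called *bundles*.

- For every S ∈ 𝒮, bundle (j, S) has one A-key of type (j, u) for each u ∈ S.
- *Hub* j has, for each u ∈ U, one B-key of type (j, u) and deg(u) − 1 B-keys of type (j−1, u).

There are at most K² bundles. Each has at most s keys, and a hub has exactly s. There are m = KsZ marks of each letter.

**Groups.** The *groups of scale 0* are the single marks. For 1 ≤ i ≤ J, a key with word τ is cut into *groups of scale i*, each consisting of $Q^{i+\tau_i}$ consecutive marks. Every bundle forms one group of scale J+1 and one group of scale J+2. A group of scale i ≥ 1 is thus a union of at most Q² groups of scale i−1, its *subgroups*.

**The forest.** A mark is the *center* of its group of scale 0. Every group X of scale i ≥ 1 receives a new center and $L_i$ new vertices, its *satellites*. We join the center of X

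- to each satellite of X, by an edge of cost $|X|/(L_iR_i)$;
- to the center of each subgroup X′, by an edge of cost $|X'|/R_i$.

These *edges of scale i* have total cost $4m/R_i$.

By induction, the tree below a center of scale i has at most $1+L_i+2Q^2L_{i-1}\le2L_i$ vertices. So we have created at most $2K^2L_{J+2}\le k$ vertices, and their total weight is divisible by 3. We add isolated vertices until w(V) = 3k. Then k ≤ n ≤ 2k, and a 1-balanced mapping exists.

After multiplication by $L_{J+2}R_{J+2}$, all edge costs are integers, and by Lemma 10 they are polynomially bounded. We work with the unscaled costs.

### 3.2 Analysis of the Construction

▶ **Lemma 11.** *If 𝒮 contains an exact cover, then OPT = O(ms log s).*

**Proof.** Assign bundle (j, S) to hub j if S is in the cover, and to hub j+1 otherwise. The keys of each hub can then be matched bijectively to keys of the same type in the bundles assigned to it. Call corresponding groups of matched keys *twins*.

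We lay out the vertices in k consecutive slots of weight 3. Twin marks share a slot. For twins of scale 1 ≤ i ≤ J, we concatenate the layouts of their twin subgroups and append their centers and satellites. For a hub and its assigned bundles, we concatenate the layouts of their twins of scale J. We then append their centers and satellites of scale J+1, followed by those of scale J+2. The isolated vertices come last.

An edge of scale i lies in an interval filled by at most s+1 trees of scale i, so it spans at most $4sL_i$ slots. Wrap the slots around the tour with a random offset. By (2), the expected length of this edge is at most $4s\lambda R_i$. The expected cost is therefore at most 16(J+2)λsm, and J = O(log s). ◀

▶ **Lemma 12.** *If 𝒮 contains no exact cover, then every β-balanced mapping φ with β < 4/3 has cost Ω(ms²).*

**Proof.** As K ≥ s², we may assume that φ has cost at most Km ≤ K³Z.

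Loads are integers less than 4, so they all equal 3. Each satellite therefore has a processor to itself, and each A-mark shares a processor with exactly one B-mark. This divides the marks into m *pairs*. Below, distances between vertices are those between their images.

For a mark x, let $r_i(x)$ be its average distance to the satellites of its group of scale i, divided by $R_i$. For every i,

$$\sum_xr_i(x)\le\operatorname{cost}(\varphi).\tag{6}$$

To see this, bound each distance by the triangle inequality along the forest. A satellite edge of X receives the coefficient $|X|/(L_iR_i)$, which is its cost. An edge of scale i′ ≤ i that leads to a subgroup X′ receives $|X'|/R_i\le|X'|/R_{i'}$.

Call a pair *good* if both of its marks satisfy $r_i\le K^4$ for all i ≤ J+1. By (6), at most (J+1)Z/K pairs are not good. If two marks of good pairs lie in the same group of scale i ≤ J+1, then averaging over its satellites shows that they are within distance $2K^4R_i$.

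*Few good pairs have different types.* The words of such a pair differ in some position i. So one of its marks lies in a group X of scale i with $Q^{i+1}$ marks, and the other lies in a group X′ of scale i with $Q^i$ marks.

Fix X and one mark of X that is in a good pair. For every X′ that occurs with X in this way, Markov's inequality puts at least $L_i/2$ satellites of X′ within distance $4K^4R_i$ of the fixed mark. Since $L_i$ is steep,

$$4K^4R_i<K^7\rho(L_i)\le\rho(TL_i).$$

By (1), at most 2T groups X′ occur with X. They contain at most 2T|X|/Q marks. Summing over X and i, at most 4JTm/Q ≤ 4JZ/K good pairs have different types.

Call a pair, and its two marks, *regular* if it is good and both marks have the same type. At most (5J+1)Z/K < Z/2 pairs are not regular.

*All hubs are close together.* Link two bundles if they contain the two marks of a regular pair. In every connected component, each type has equally many A-keys and B-keys. Otherwise at least Z marks of one letter would not be regular.

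Suppose hubs j and j+1 lie in different components. Then the component of hub j has exactly one B-key of type (j, u) for each u, and hence exactly one A-key of this type. The sets S whose bundle (j, S) lies in this component form an exact cover, a contradiction.

So all hubs lie in one component, which has at most K² bundles. Write $L=L_{J+2}$ and $R=R_{J+2}$. Any two regular marks of hubs are within distance

$$K^2\cdot2K^4R_{J+1}\le\rho(TL_{J+1})\le R.$$

*The satellites do not fit.* Fix a regular mark of a hub. The hubs have KL satellites of scale J+2. By (1), at least half of them are at distance at least

$$\rho(KL/2)\ge(K/2)^a\rho(L)\ge s^2R/4$$

from this mark. Each such satellite is at distance at least (s²/4 − 1)R from all regular marks of its own hub, and there are at least sZ/2 of these. By (6) for i = J+2,

$$\operatorname{cost}(\varphi)\ge\frac{KL}{2}\cdot\frac{sZ}{2}\cdot\frac{(s^2/4-1)R}{LR}=\Omega(ms^2).\qquad◀$$

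**Proof of Theorem 3.** Lemmas 11 and 12 give a gap of Ω(s/log s). The construction takes time $2^{O(\log^2s)}$, and $n=2^{O(\log^2s)}$. For a sufficiently small ξ > 0 and large s, the gap therefore exceeds $2\cdot2^{\xi\sqrt{\log n}}$. By Markov's inequality, a $(2^{\xi\sqrt{\log n}},\beta)$-approximation algorithm would decide Exact Cover with one-sided error in time $2^{O(\log^2s)}$.

To obtain unit weights, replace every vertex of weight 2 or 3 by a path with that many vertices, one of which keeps the old edges. Give the path edges cost Km/ρ(1), rounded up after scaling. The graph remains a forest, and the mapping of Lemma 11 keeps its cost. A mapping that splits one of these paths costs at least Km ≥ ms², and Lemma 12 applies to all others. ◀
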